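# Tracking the best expert under bandit feedback with noisy low rank loss

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the expert advice problem with loss vectors $Uv_t+\epsilon_t$, where $U$ is an unknown $N\times d$ kernel, the seeds $v_t$ are arbitrary, and the noise has size at most $\epsilon$. We add two conditions that a recommendation system faces: only the loss of the chosen expert is seen, and the best expert changes over time. Against a comparator with $S$ segments, the classical regret bound is $\tilde O(\sqrt{SNT})$. We show that, for an oblivious environment and $2\le d\le T^{o(1)}$, the minimax regret is
$$\min\Big\{T,\ \sqrt{SNT},\ \sqrt{(S+N)T}+\epsilon T\Big\}$$
up to a factor $T^{o(1)}$. Thus the cost of not knowing the kernel is paid once, not once per segment. The result needs no stochastic assumption, no incoherence and no knowledge of the change points. The algorithm is not computationally efficient.

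**Keywords:** Online expert advice, Low rank loss, Noise, Bandit feedback, Tracking, Containers

## 1. Introduction

In the expert advice problem with noisy low rank loss (Liu et al., 2021), the environment hides an $N\times d$ kernel $U$ and gives the losses $\tilde l_t=Uv_t+\epsilon_t$. In this paper the algorithm picks one expert $i_t$ on round $t$ and sees only $\tilde l_t(i_t)$. Its performance is measured by
$$\mathrm{Regret}_T(S)=\mathbb E\sum_{t=1}^T\tilde l_t(i_t)-\min_{j_1,\dots,j_T}\sum_{t=1}^T\tilde l_t(j_t),$$
where the minimum is over sequences made of at most $S$ constant segments.

With full information and $S=1$, the noiseless regret is $O(d\sqrt T)$ (Hazan et al., 2016) and $O(\sqrt{dT\ln T})$ (Koren and Livni, 2017). Barman et al. (2018) allowed noise with a known kernel, and Liu et al. (2021) with an unknown one. The motivation of Liu et al. is a recommendation system that must serve new users while it is still learning the latent structure. Such a system sees only the response to what it recommends, and its best item changes with the user.

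For a fixed comparator, low rank does not help under bandit feedback. A construction of Gerchinovitz and Lattimore (2016) has rank two and forces regret $\Omega(\sqrt{NT})$. Exp3.S (Auer et al., 2002) pays for the $N$ experts again in each segment and obtains $\tilde O(\sqrt{SNT})$. The question is whether a common kernel lets us pay only once.

Recovering the kernel first does not reach the right rate. Accuracy $\Delta$ takes about $N/\Delta^2$ exploratory rounds and leaves regret $\Delta T$, which balances at $N^{1/3}T^{2/3}$. To do better, one must restrict accurate measurements to experts that are nearly optimal at the moment. This set is large and keeps moving, and a single member can be much better than predicted while all the others behave as expected.

We overcome this obstacle and prove
$$\mathrm{Regret}_T(S)\le \exp\Big(O\big(\sqrt{\ln T\,\ln(d\ln T)}\big)\Big)\Big(\sqrt{(S+N)T}+\epsilon T\Big).$$
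In particular, without noise, following $N$ changes of the best expert costs nearly the same as following none.

**Table 1: Bounds for an unknown kernel**

| | losses | feedback | comparator | regret |
|---|---|---|---|---|
| Liu et al. (2021) | adversarial, noisy | full | fixed | $O((1+\epsilon)\sqrt T(d+d^{4/3}(N\epsilon)^{1/3}))$ |
| Auer et al. (2002) | adversarial, any rank | bandit | $S$ segments | $\tilde O(\sqrt{SNT})$ |
| Lee et al. (2023) | stochastic, $S$ i.i.d. users | bandit | per user | $\tilde O((S+N)^{\frac1{3d+2}}T^{\frac{3d+1}{3d+2}})$ |
| Jedra et al. (2024) | same, incoherent and well conditioned | bandit | per user | $\tilde O(d^{5/4}(S+N)^{3/4}\sqrt T)$ |
| This paper ($d\le T^{o(1)}$) | adversarial, noisy | bandit | $S$ segments | $T^{o(1)}(\sqrt{(S+N)T}+\epsilon T)$ |

The rate $\sqrt{(S+N)T}$ is known for stochastic users who form a few clusters (Lee et al., 2023; see also Lu and Zhang, 2026). Lee et al. asked for it under low rank. Their users are interleaved and stationary, while our segments are consecutive and adversarial, so neither model contains the other. Duong et al. (2026) study consecutive stochastic linear tasks with a shared subspace. Zheng et al. (2019) study comparators that use only a few distinct experts.

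Our main tool, Proposition 3, is an online procedure that confines unseen prediction errors to a small set. It borrows the idea of short fingerprints from the container method (Kleitman and Winston, 1982; Balogh et al., 2015; Saxton and Thomason, 2015). We also use weighted majority (Littlestone and Warmuth, 1994), promotion of violators (Clarkson, 1995), the eluder argument (Russo and Van Roy, 2013), and Prod with fixed share (Cesa-Bianchi et al., 2007; Herbster and Warmuth, 1998).

Section 2 gives the setting and tools. Section 3 contains the algorithm and the upper bound, and Section 4 the lower bound.

## 2. Preliminaries

Let $T\ge16$ and
$$\Gamma=\exp\sqrt{\ln T\,\ln(d\ln T)}.$$
We write $x\lesssim y$ for $x\le\Gamma^{O(1)}y$. Constants in $O(\cdot)$ are absolute. For the upper bound we assume that $T$ exceeds an absolute constant, $S+N\le T$ and $d\ln T\le T$, since otherwise the bound is trivial. Then $d\ln T\le\Gamma\le T$.

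A *strategy* $a$ is a sequence of distributions $a_t$ over the experts, each determined before its round. An expert is a constant strategy. For an interval $I$, let $\tilde l_I(a)=\sum_{t\in I}a_t\cdot\tilde l_t$.

### 2.1. Problem setting

Before the game, the environment fixes $\tilde l_t=Uv_t+\epsilon_t$ for $t\in[T]$, with $Uv_t\in[-1,1]^N$ and $\|\epsilon_t\|_\infty\le\epsilon\le1$. The condition $\|\epsilon_t\|_2\le\epsilon$ of Liu et al. is a special case. The algorithm knows $N,T,S,d$ and $\epsilon$.

### 2.2. Spanners and concentration

**Theorem 1 (Awerbuch and Kleinberg, 2008)** *Every compact $X\subset\mathbb R^n$ has a spanner: at most $n$ points of $X$ such that each point of $X$ is a linear combination of them with coefficients in $[-1,1]$.*

**Theorem 2 (Freedman, 1975)** *Let $X_t$ be martingale differences bounded by $b$ in absolute value, whose conditional variances sum to at most $v$. Then $\Pr(|\sum_tX_t|\ge x)\le2\exp(-x^2/(2v+2bx/3))$.*

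Applying Theorem 1 to the rows of $U$, we may assume that all entries of $U$ and $v_t$ lie in $[-1,1]$. Round them to multiples of $T^{-2}$, which changes each entry of $Uv_t$ by at most $1/T$. Then append an all-ones column to $U$.

Let $D=d+1$, let $u_j\in[-1,1]^D$ be the rows, and let $\mathcal G_0=T^{-2}\mathbb Z^D\cap[-2T,2T]^D$. Given a strategy $b$, define $V_I\in\mathcal G_0$ as $\sum_{t\in I}v_t$ followed by a rounding of $-\tilde l_I(b)$. Then
$$\big|u_j\cdot V_I-(\tilde l_I(j)-\tilde l_I(b))\big|\le\epsilon|I|+2.\tag{1}$$

### 2.3. Sampling from a list

Let $E$ be a list of at most $k$ experts, let $K<k$ be an integer, and let $\rho\le K/k$. In a *sample at rate $\rho$*, each of $K$ slots independently picks at most one expert, each $j\in E$ with probability $\rho/K$. Different lists are sampled independently. A fixed set of $p$ (list, expert) pairs then receives $\rho p$ picks in expectation, and no pick with probability at most $e^{-\rho p}$.

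A *full sample* has rate $K/k$. Given a function on $E$ and a number $W$, call a full sample *typical* if at most $k/W$ experts have a smaller value than every sampled expert. For a function fixed in advance, this fails with probability at most $e^{-K/W}$.

## 3. Algorithm for an unknown kernel and unknown change points

The algorithm halves the regret of a reference strategy repeatedly. Suppose the reference has regret at most $G$ on short intervals. The basic idea is as follows.

1. Watch a few experts, chosen so that no expert moves far from the reference unless a watched expert moves. Such a move ends an epoch.
2. Compete with a random sample of experts during the epoch. Afterwards, estimate the losses of the others.
3. Promote the few experts that beat the sample or may have been estimated wrongly. Promoted experts are sampled more densely.

Steps 1 and 3 must locate deviations that were never observed. We solve this problem first.

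### 3.1. Containers for unseen errors

Fix $k\le N$, $\theta_0\ge1$ and a known finite set $\mathcal G\subset[-2T,2T]^D$ with $\ln|\mathcal G|=O(D\ln T)$. Put
$$J=\lceil2\ln T/\ln\Gamma\rceil+1,\qquad A=2\,(24D(D+1))^J.$$
By the choice of $\Gamma$, we have $A\lesssim1$.

A *column* $c$ consists of a list $E_c$ of at most $k$ experts, labels $m_c(j)$ for $j\in E_c$, and a hidden nonempty set $Y_c\subset\mathcal G\times\{0,1\}$. The error of $j$ is
$$\mathrm{err}_c(j)=\max_{(V,\mu)\in Y_c}|u_j\cdot V-\mu\,m_c(j)|.$$

At most $T$ columns, fixed in advance, arrive in order. A procedure sees $E_c$ and assigns experts of $E_c$ to its test slots. It then sees the labels, outputs a *container* $C_c\subset E_c$, and finally receives the test outcomes.

Each slot has a threshold $\theta\in[\theta_0,A\theta_0]$. Its test is positive if the error exceeds $2\theta$ and negative if the error is at most $\theta$. Other outcomes are arbitrary, but fixed in advance for each column, slot and expert.

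**Proposition 3** *For $\eta\in(0,1/2]$ there is $W=(\Gamma/\eta)^{O(1)}$, with $W\ge\Gamma^2/\eta$, such that the following holds for $W^2\le K<k$. Call a column sparse if at most $k/W$ of its errors exceed $\theta_0$. There is a randomized procedure with $\lesssim K$ slots and $|C_c|\le\eta k$ for which*
$$\mathbb E\,\#\{c\text{ sparse}:\ \mathrm{err}_c(j)>A\theta_0\text{ for some }j\in E_c\setminus C_c\}\le WN/K.$$

It is essential that this bound has no term proportional to the number of columns.

**Proof** We construct one *stage* and then compose stages.

*Specification of a stage.* A stage has parameters $\theta,n,M$. Its input marks some columns as active, and some experts of each column as active. The input is independent of the stage's own coins. In expectation there are at most $n$ active columns, and at most $M$ active pairs $(c,j)$ with error above $\theta$.

The stage outputs in each column a set $C$ of size at most $\eta k/\Gamma^3$, and it discards some columns. Let $\theta'=12D(D+1)\theta$. We find $W_0=(\Gamma/\eta)^{O(1)}$, with $W_0\ge\Gamma^6/\eta$, such that $K\ge2W_0$ and $M\ge2W_0N/K$ imply the following in expectation.

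- (i) At most $W_0(n/K+3N/K+3M/k)$ active columns are discarded.
- (ii) In the other active columns, at most $M/\Gamma$ active pairs outside $C$ have error above $2\theta'$.

Put
$$q=\frac Kk,\quad N_1=N+qM,\quad h=\frac{W_0N_1}k,\quad\rho=\frac hM,\quad g=\Big\lfloor\frac{\eta k}{\Gamma^6}\Big\rfloor.$$
The assumptions give $\rho\le q$ and $g\ge1$.

*Construction.* In each active column the stage does the following, ignoring outcomes on inactive experts.

(a) Test a full sample at threshold $\theta$. The active columns that list $j$ are divided into consecutive *lives* of $j$. A life ends after a positive outcome for $j$ in this sample, or once it has $\lceil nk/N_1\rceil$ columns.

(b) Test a sample at rate $\rho$ and threshold $\theta$. A positive expert is a *sentinel* in the later columns of its current life. If the list has more than $K$ sentinels, discard the column. Otherwise test its sentinels at threshold $2\theta$, and discard the column if one is positive. The samples in (a) and (b) take effect even in discarded columns.

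(c) Keep weights on the hypotheses defined below, each of which *names* some active experts. Let $C$ consist of the experts named by more than half of the weight. Test a sample at rate $\rho$ and threshold $\theta'$. Suppose the column survived (b) and some $j\notin C$ is positive. Then choose one such $j$, halve the weights of the hypotheses that did not name it, and discard the column. Call this a *catch*.

A *hypothesis* is a sequence of at most $T$ triples $(i,c,z)$. Here $0\le i\le\log_2k$ is an integer called the class, $c$ is a column index, and $z=(V,\mu)\in\mathcal G\times\{0,1\}$. For each class and each life of each expert, the hypothesis keeps a body $Q$, initially $[-2,2]^D$. In column $c$, we say that $z$ *surprises* $j$ if
$$|u\cdot V-\mu\,m_c(j)|>12D\theta\quad\text{for some $u$ in the body of $j$}.$$

After an active column $c$, a triple $(i,c,z)$ *cuts* the class-$i$ body of each active expert that $z$ surprises. A cut intersects the body with $\{u:|u\cdot V-\mu\,m_c(j)|\le3\theta\}$. A body becomes empty at its $\kappa$-th cut, where $\kappa=O(D\ln T)$ is given by Lemma 11.

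In column $c$, apply Lemma 12 for each class to the sets $\{(u,-m_c(j)):u\in Q_j\}$, where $Q_j$ is the current body of the active expert $j$. The hypothesis names all the selected experts. Hence
$$|C|\le2(1+\log_2k)(D+1)g\le\eta k/\Gamma^3.$$
If there are $R$ possible triples, a hypothesis of length $f$ has initial weight $2^{-f-1}R^{-f}$. These weights sum to at most one, and $\ln R=O(D\ln T)$.

*Lives and sentinels.* The expected number of lives is at most $N+qM+N_1=2N_1$. The expected number of sentinels is at most $\rho M=h$. Each sentinel appears in at most $nk/N_1$ later active columns. So the expected number of columns with more than $K$ sentinels is at most $W_0n/K$.

Call an active pair *wrong* if its error exceeds $2\theta$. A wrong pair ends its life with probability at least $1-e^{-q}\ge q/2$. The samples in (a) and (b) are independent, so each sentinel has at most $2/q$ later wrong pairs in expectation. A positive sentinel test requires a wrong pair. Thus the expected number of discards in (b) is at most
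$$W_0n/K+2W_0N_1/K.\tag{2}$$

Let $\Lambda_c$ be the set of active experts with error above $\theta'$ in column $c$. Let $n_c$ count the wrong pairs $(c',j)$ with $j\in\Lambda_c$, $c'<c$, and $c',c$ in the same life of $j$. If (b) picked any of these pairs, then $c$ is discarded. Hence, conditionally on the input and the lives,
$$\mathbb E\big[\rho n_c\,\mathbf 1\{c\text{ survives (b)}\}\big]\le\rho n_ce^{-\rho n_c}\le1.\tag{3}$$

*A good hypothesis.* We build a random hypothesis $Z$ for the analysis. It does not depend on the samples in (c).

Say that an active column has class $i$ if it survives (b) and $2^i\le|\Lambda_c|<2^{i+1}$. Go through the columns in order. A column of class $i$ is *novel* if some $z\in Y_c$ surprises at least $g$ active experts, for the class-$i$ bodies built so far. In that case append $(i,c,z)$ to $Z$ with probability
$$p_i=\min\{1,2^i\rho\}/(6\Gamma).$$
Each triple makes at least $g$ cuts, so the length $f$ of $Z$ satisfies
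$$\mathbb Ef\le(1+\log_2k)\,\kappa\cdot2N_1/g\le(\Gamma/\eta)^{O(1)}N_1/k.$$
The exponent here does not depend on $W_0$.

The weight of $Z$ is halved only if (c) picks an expert of $\Lambda_c$ that $Z$ does not name. In a novel column of class $i$, this has probability at most $\min\{1,2^{i+1}\rho\}\le12\Gamma p_i$. So novel columns cause at most $12\Gamma\,\mathbb Ef$ halvings in expectation.

Now take a column of class $i$ that is not novel, and an active expert $j$ that $Z$ does not name. Lemma 12 gives $|u\cdot V-\mu\,m_c(j)|\le\theta'$ for all $u\in Q_j$ and $(V,\mu)\in Y_c$. So $j\in\Lambda_c$ implies $u_j\notin Q_j$. By Lemma 11, this body was cut at a wrong pair earlier in the same life.

Each earlier column supplies a class-$i$ triple with probability at most $p_i$. The expected number of such $j$ is therefore at most $p_in_c$, and a halving has probability at most $\rho p_in_c$. By (3), and since $p_i\le\rho|\Lambda_c|/(6\Gamma)$, these columns cause at most $\rho M/(6\Gamma)=h/(6\Gamma)$ halvings in expectation.

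A catch multiplies the total weight by at most $3/4$. Comparing the total weight with that of $Z$ gives
$$\mathbb E\,\#\text{catches}\le3\Big(O(D\ln T)(\mathbb Ef+1)+12\Gamma\,\mathbb Ef+\frac h{6\Gamma}\Big)\le\frac h\Gamma.$$
The last step uses $N_1\ge k$ and takes $W_0$ to be a large enough fixed power of $\Gamma/\eta$. Together with (2) and $h\le W_0N_1/K$, this proves (i).

For (ii), suppose a column survives (b) and has $x$ active errors above $2\theta'$ outside $C$. It escapes a catch with probability at most $e^{-\rho x}$, and $xe^{-\rho x}\le(1-e^{-\rho x})/\rho$. So the expected number of remaining pairs is at most $\mathbb E\,\#\text{catches}/\rho\le M/\Gamma$.

*Composition.* Set $W=\Gamma^2W_0$. First test a full sample at threshold $\theta_0$, and drop each column with more than $3K/(2W)$ positive outcomes. By Chernoff's bound and $K/W\ge\ln^2T$, two things hold with probability at least $1-1/T$. No sparse column is dropped, and each remaining column has at most $2k/W$ errors above $2\theta_0$. Condition on this. The opposite event contributes at most one to the expectation.

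A *pass* receives a set of columns of expected size at most $n$. It starts with all listed experts active, $\theta=2\theta_0$ and $M=2kn/W$. It runs stages, each with fresh coins, while $M\ge2W_0N/K$. After a stage, the discarded columns and the experts in $C$ become inactive, and $(\theta,M)$ becomes $(2\theta',M/\Gamma)$.

For $n\le2T$ a pass has at most $J$ stages, so its thresholds stay at most $A\theta_0$. By (ii), the columns it keeps contain at most $2W_0N/K$ uncovered errors above $A\theta_0$ in expectation. By (i), it discards at most $n/4+3JW_0N/K$ columns in expectation.

Give the discarded columns to a new pass. Pass $r=0,1,\dots$ may then use $n=2^{-r}T+6JW_0N/K$. After $\lceil\log_2T\rceil$ passes, at most $1+6JW_0N/K$ columns remain in expectation. Adding all contributions gives at most $WN/K$.

Finally, every stage chooses its tests and its set $C$ as if the current column were active. It updates its state only if the column turns out to be active. The container is the union of these $O(\ln^2T)$ sets. It has size at most $\eta k$ and is available before the outcomes. ■

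### 3.2. Description of the algorithm

Fix a power of two $\tau\le T$. The *levels* are $G=4\tau,2\tau,\tau,\dots$, as long as
$$G\ge G_{\min}=\Gamma^{c_1}(\sqrt\tau+\epsilon\tau).$$
Level $G$ receives a reference strategy $b=b^G$ and produces $a=b^{G/2}$. The first reference is expert 1. The parameters of a level are
$$\delta_0=\frac G{A\Gamma^3},\quad\nu=\lceil c_0D(A\Gamma^3)^2\ln T\rceil,\quad\delta=\frac{\delta_0}\nu,\quad\eta=\frac1{6\nu},\quad K=\Big\lceil\frac G{\sqrt\tau}\Big\rceil,$$
with $W$ from Proposition 3. The numbers $\nu$, $W$ and $G/\delta$ are $\lesssim1$ and do not depend on $G$ or $c_1$.

For each power of two $L\in[\delta,\tau]$, the level has $\lesssim K$ *slots* of length $L$. Each has probability $\alpha_L=c_2L\ln T/\delta^2$. The total probability of the level's slots is therefore $\lesssim\sqrt\tau/G$.

The absolute constants $c_0,c_2$ are large. We choose $c_1$ last, so that at every level $K\ge W^2$ and $\delta\ge2(\epsilon\tau+2)$, and so that all slot probabilities together sum to at most $1/2$.

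**Algorithm 1: Playing and combining**

> On round $t$, draw a slot $\xi_t$ independently with these probabilities. The remaining probability goes to the output of the last level. Draw $i_t$ from the current distribution of the selected strategy.
>
> A slot of level $G$ follows $b^G$ unless it is *probing* an expert, in which case it follows that expert. For each $(G,L)$, one baseline slot $s_0$ never probes.
>
> For a slot $s$ of length $L$, set $\hat y_t(s)=\alpha_L^{-1}(\mathbf 1\{\xi_t=s\}-\mathbf 1\{\xi_t=s_0\})\,\tilde l_t(i_t)$.
>
> The output $a_t$ of a level is the mixture of its slots with weights $w_t$. Here $w_1$ is uniform, $\beta=30\ln T/\delta$, and
> $$w_{t+1}(s)=\Big(1-\frac1T\Big)\frac{w_t(s)(1-\beta\hat y_t(s))}{1-\beta\,w_t\cdot\hat y_t}+\frac{w_1(s)}T.$$

Within a level, write
$$\Delta_I(\cdot)=\tilde l_I(\cdot)-\tilde l_I(b),\qquad y_I(j)=u_j\cdot V_I.$$
By (1), $|y_I(j)-\Delta_I(j)|\le\delta/2$ for $|I|\le\tau$.

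A probe that has run over $I$ has the *reading* $\sum_{t\in I}\hat y_t(s)$. It is *cut off*, and gives no final reading, as soon as its reading exceeds $3AG$ in absolute value.

A *block* is a dyadic interval in $[T]$ with length $L\in[\delta,\tau]$. The probes of each block are chosen as follows, with $k_i=N/2^i$.

**Algorithm 2: Probing in one block**

> Initially all experts are alive, with grade 0 and score 0. For epoch $e=1,\dots,\nu$, let $t_0$ be the first round of the block not yet in an epoch.
>
> **1. Watch lists.** Let $E^0$ be the alive experts. For $i=0,1,\dots$:
> - If $k_i\le K$, all of $E^i$ are *alarms*, and this is the last list.
> - Otherwise the alarms are a full sample of $E^i$. Let $E^{i+1}$ be the container from Proposition 3, with $k=k_i$, zero labels and $\theta_0=4\delta_0$.
>
> The alarms and tests of list $i$ are probed on $[t_0,\sigma_i]$. Here $\sigma_i$ is the first round at which one of its alarms reads at least $2\delta_0$ in absolute value, or else the end of the block. The epoch is $I_e=[t_0,\min_i\sigma_i]$.
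>
> **2. Grade lists.** Let $F^r$ be the alive experts of grade $r$. The following probes run on $I_e$.
> - If $k_r\le K$, the sample is all of $F^r$. The labels $m(j)$ are the readings (zero if missing), and the container is empty.
> - Otherwise probe a full sample and obtain labels from Lemma 13. Obtain a container from Proposition 3, with $k=k_r$ and $\theta_0=2\delta$.
>
> **3. Update.** Promote $j\in F^r$ to grade $r+1$ if it lies in the container, or if $m(j)+3\delta$ is below every reading of the sample. Otherwise add $|m(j)|$ to its score, and delete it if the score exceeds $10G$.
>
> Stop if the block is exhausted or some grade $r$ has more than $k_r$ alive experts.

Each combination of level, length, epoch number and list has its own copies of the procedures, with their own slots and coins. A copy keeps its state from block to block and receives at most one column per block.

It remains to define the columns and tests. For watch list $i$ and for a grade list, respectively, take
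$$\mathrm{err}(j)=\max_{t_0\le t\le\sigma_i}|y_{[t_0,t]}(j)|,\qquad\mathrm{err}(j)=\max\Big\{|y_{I_e}(j)-m(j)|,\ \frac\delta G\max_{t\in I_e}|y_{[t_0,t]}(j)|\Big\}.$$
Both have the form of Section 3.1, with $\mathcal G=\mathcal G_0\cup(\delta/G)\mathcal G_0$. A test at threshold $\theta$ evaluates the same expression using its readings. It is positive if the value exceeds $3\theta/2$ or the probe was cut off.

### 3.3. Regret bound

**Lemma 4** *With probability at least $1-1/T$, the following hold at every level, for every slot $s$ of length $L$.*

*(a) For every expert $j$ and $|I|\le L$, the reading that $s$ would give by probing $j$ on $I$ is within $\delta/2$ of $\Delta_I(j)$.*

*(b) $\Delta_I(a)\le\Delta_I(s)+\delta$ for $|I|\le L$, and $\Delta_I(a)\le\delta$ for every interval $I$.*

**Proof** Each slot has probability at least $1/T$, so there are at most $T$ slots.

The error in (a) is a sum of martingale differences of size $O(1/\alpha_L)$ and total variance $O(L/\alpha_L)$. Since $\delta\le L$, Theorem 2 and a union bound prove (a) for large $c_2$.

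For (b), note that $|\beta\hat y_t(s)|\le1/2$ and $w_t(s)\ge T^{-2}$. Unrolling the update gives
$$\prod_{t\in I}(1-\beta\,w_t\cdot\hat y_t)\ge\frac1{4T^2}\prod_{t\in I}(1-\beta\hat y_t(s)).$$
Given the past, $\hat y_t(s)$ has mean $\Delta_{\{t\}}(s)$ and second moment at most $8/\alpha_L$. We have $1-x\le e^{-x}$, and $(1-x)^{-1}\le1+x+2x^2$ for $|x|\le1/2$. So both
$$e^{\beta\Delta_I(a)}\prod_{t\in I}(1-\beta\,w_t\cdot\hat y_t)\quad\text{and}\quad e^{-\beta\Delta_I(s)-16\beta^2L/\alpha_L}\prod_{t\in I}(1-\beta\hat y_t(s))^{-1}$$
have expectation at most one. By Markov's inequality, all of them are at most $T^6$, except with probability $O(T^{-3})$. Then
$$\Delta_I(a)-\Delta_I(s)\le\frac{15\ln T}\beta+\frac{16\beta L}{\alpha_L}\le\delta.$$
For a baseline slot $\hat y_t=0$, so the second product is not needed and $|I|$ is unrestricted. ■

We say that a block *fails* if one of the following occurs in one of its epochs.

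- A full sample of alarms is not typical for the first time at which $|\Delta_{[t_0,t]}(j)|\ge3\delta_0$ (taken as $\infty$ if there is none in the block).
- The full sample of a grade list is not typical for $y_{I_e}$.
- A column is among those counted in Proposition 3 or Lemma 13.

**Lemma 5** *On the event that Lemma 4(a) holds at level $G$, the expected number of failed blocks of that level is $\lesssim N/K$.*

**Proof** If $K\ge N$, every list is probed completely and no block fails. Let $K<N$.

Condition on all $\xi_t$, on the uniform variables used to draw the $i_t$, and on the coins of higher levels. This fixes $b$ and every potential reading, and so determines the event in question. On that event, readings are within $\delta$ of $y$.

The tests are valid. A completed probe estimates the error within $\delta\le\theta_0/2$. A probe that is cut off has $|y_{[t_0,t]}(j)|>2AG$ at some time, so its error exceeds $A\theta_0$ for either kind of list.

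Next we check that each procedure faces columns fixed in advance. For a given length, order the coins by epoch number. Within an epoch number, put first the alarms of list 0, then its container procedure, then the alarms of list 1, and so on. After the watch lists come the labeling procedures, and then the container procedures of the grade lists.

The inputs of a procedure, over all blocks, depend only on earlier coins in this order. This is why watch list $i$ runs until its own time $\sigma_i$. The weights $w_t$ do not affect Algorithm 2 at the same level.

So Proposition 3 and Lemma 13 apply, conditionally on the earlier coins, to each of the $\lesssim1$ copies. Each sample is atypical with probability at most $e^{-K/W}\le1/T$. Summing proves the lemma. ■

For the next two lemmata, assume the event of Lemma 4. Put $\zeta=(3+5\log_2N)G/\Gamma^3=O(G/\Gamma^2)$.

**Lemma 6** *Suppose block $B$ does not fail, and $|\Delta_I(j)|\le2G$ for every interval $I\subset B$. Then $\tilde l_B(a)\le\tilde l_B(j)+\zeta$.*

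**Proof** We first derive facts that hold for every expert $j$ alive in an epoch.

*Movement.* An expert with error above $4\delta_0$ in watch list $i$ reached $|\Delta|\ge3\delta_0$ before round $\sigma_i$. No alarm of that list did so. By typicality, the watch columns are sparse, and the last list has no such expert. Every alive expert lies in the last list or leaves the chain of containers somewhere. Hence
$$|y_{[t_0,t]}(j)|\le4A\delta_0\le G\qquad(t\in I_e).\tag{4}$$

*Labels.* By (4), no probe of a grade list can be cut off, and the second term of its error is at most $\delta$. The column is therefore complete in the sense of Lemma 13, and so it is sparse. Thus every expert outside the container satisfies
$$|y_{I_e}(j)-m(j)|\le2A\delta.\tag{5}$$

*Promotions.* An expert promoted from grade $r$ lies in the container, or has a label wrong by more than $2\delta$, or has smaller $y_{I_e}$ than every sampled expert. There are at most $\eta k_r+2k_r/W\le3\eta k_r$ of these. Over $\nu$ epochs they number at most $k_{r+1}$, so no grade overflows. Nobody is promoted from a grade with $k_r\le K$. So each expert is promoted at most $\log_2N$ times.

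*Number of epochs.* By (4), (5) and the deletion rule, an expert alive in epoch $e$ has
$$\sum_{e'<e}|y_{I_{e'}}(j)|\le10G+\zeta\le11G.$$
An alarm that ends epoch $e$ has $|y_{I_e}(j)|\ge\delta_0$. By Lemma 14 with $c_0$ large, fewer than $\nu$ epochs end by an alarm. So the epochs cover $B$.

*Regret.* If $j$ is alive and not promoted in epoch $e$, some sampled expert has reading at most $m(j)+3\delta$. Then (5) and Lemma 4 give
$$\Delta_{I_e}(a)-\Delta_{I_e}(j)\le(2A+5)\delta\le3A\delta.$$
If $j$ is promoted, (4) and $\Delta_{I_e}(a)\le\delta$ bound this difference by $5A\delta_0$. These bounds sum to at most $\zeta$. This proves the lemma if $j$ is never deleted.

Suppose $j$ is deleted. Over the epochs up to its deletion, (5) gives $\sum_e|\Delta_{I_e}(j)|\ge9G$, while the hypothesis gives $\sum_e\Delta_{I_e}(j)\le2G$. So the negative terms sum to at most $-3.5G$. Compare $a$ with $j$ on those epochs, and with $b$ on all the others. We get
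$$\Delta_B(a)\le-3.5G+\zeta+\nu\delta\le-2G\le\Delta_B(j).\qquad■$$

**Lemma 7** *Let $P$ be an interval with $|P|\le\tau$ that contains no failed block of level $G$. If $\tilde l_I(b)\le\tilde l_I(j)+G$ for all intervals $I\subset P$, then $\tilde l_I(a)\le\tilde l_I(j)+G/2$ for all intervals $I\subset P$.*

**Proof** If $\Delta_I(j)\ge0$, use $\Delta_I(a)\le\delta$.

Otherwise, let $I'\subset I$ be an interval. Its complement in $I$ consists of at most two intervals, each with $\Delta(j)\ge-G$. So $-G\le\Delta_{I'}(j)\le2G$.

Split $I$ into dyadic intervals, at most two of each length. Those shorter than $\delta$ have total length at most $4\delta$, and Lemma 6 applies to the others. The regret on $I$ is at most $2(1+\log_2\tau)\zeta+16\delta\le G/2$. ■

**Theorem 8** *For every power of two $\tau\le T$, the algorithm satisfies*
$$\mathrm{Regret}_T(S)\lesssim\Big(S+\frac T\tau\Big)(\sqrt\tau+\epsilon\tau)+N\sqrt\tau.$$

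**Proof** If there is no level, play expert 1. The bound then holds because $4T\le(T/\tau)G_{\min}$.

Otherwise, split the best comparator into $S'\le S+T/\tau$ constant pieces of length at most $\tau$. Write $\mathrm{Reg}(\cdot)$ for the regret of a strategy against it. We work on the event of Lemma 4, whose complement contributes at most 4. Let
$$\Phi=\sum_GG\cdot\#\{\text{failed blocks of level }G\}.$$
By Lemma 5 and $K\ge G/\sqrt\tau$, the expectation of $\Phi$ on this event is $\lesssim N\sqrt\tau$.

Fix a piece. Let $G'$ be the largest level with a failed block inside it, or $G'=0$ if there is none. The first reference has regret at most $4\tau$ on all its subintervals. By Lemma 7, $b^G$ has regret at most $G$ on the piece for every $G\ge G'$. By Lemma 4(b), the remaining levels add at most $G'$ in total.

A block lies inside at most one piece. So every reference, and the final output, satisfies
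$$\mathrm{Reg}(b^G)\le S'G+2\Phi.$$

A slot makes at most one probe per block. Because of the cut-off rule and Lemma 4(a), a probe loses at most $4AG$ relative to the reference. Hence a slot $s$ of level $G$ and length $L$ has
$$\mathrm{Reg}(s)\le S'G+2\Phi+4AG\,T/L.$$

The slot probabilities are constant in time, and $\xi_t$ is independent of the past. So the algorithm's regret is the expectation of the probability-weighted sum of the regrets of the slots and the final output. We bound the terms separately.

- The terms $2\Phi$ contribute at most $2\Phi$.
- The final output contributes at most a further $S'G_{\min}$.
- The other terms of level $G$ contribute
$$\lesssim\frac{\sqrt\tau}G\,S'G+\sum_LK\,\frac L{G^2}\,\frac{GT}L\lesssim S'\sqrt\tau+\frac T{\sqrt\tau}.$$

There are $O(\ln T)$ levels, and the theorem follows. ■

### 3.4. Parameter optimization

Take $\tau$ to be the largest power of two not exceeding $T/(S+N)$.

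**Corollary 9** *There is an algorithm with*
$$\mathrm{Regret}_T(S)\le\exp\Big(O\big(\sqrt{\ln T\,\ln(d\ln T)}\big)\Big)\Big(\sqrt{(S+N)T}+\epsilon T\Big).$$
*The leading factor is $T^{o(1)}$ whenever $d\le T^{o(1)}$. A single tuning serves all $S\le N$.*

The proof uses the noise only through $|\tilde l_t(j)|\le2$ and through (1) for $|I|\le\tau$. By Hoeffding's inequality, bounded zero-mean noise that is independent across rounds therefore counts as $\epsilon=O(\sqrt{\ln T/\tau})$. This is absorbed by the first term, so random clicks are covered as well.

## 4. Lower bound

**Theorem 10** *Let $d,N\ge2$, $1\le S\le T$ and $0\le\epsilon\le1$. For every algorithm there is a loss sequence with*
$$\mathrm{Regret}_T(S)=\Omega\Big(\min\big\{T,\ \sqrt{SNT},\ \sqrt{(S+N)T}+\epsilon T\big\}\Big).$$
*This holds even if $\|\epsilon_t\|_2\le\epsilon$ and the change points are announced.*

**Proof** We use the clipped Gaussian construction of Gerchinovitz and Lattimore (2016). Take $n\ge2$ arms, $p$ rounds and $0\le\Delta\le\min\{1,\frac12\sqrt{n/p}\}$. Draw $i^*$ uniformly and $Z_t$ independently from $N(0,1)$. The loss of arm $i$ is $Z_t-\Delta\mathbf 1\{i=i^*\}$, clipped to $[-1,1]$. The expected advantage of $i^*$ is
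$$\int_0^\Delta\Pr(|Z_t-x|<1)\,dx\ge\Delta/3.$$

Let $T_i$ count the plays of arm $i$. Let $\mathbb E_i$ refer to $i^*=i$, and $\mathbb E_0$ to $\Delta=0$. The divergence between the observation laws is at most $\Delta^2\mathbb E_0T_i/2$. Pinsker's inequality gives
$$\mathbb E_iT_i\le\mathbb E_0T_i+\frac{p\Delta}2\sqrt{\mathbb E_0T_i}.$$
The average of the right side over $i$ is at most $3p/4$. So the expected regret is at least $p\Delta/12$.

We apply this in three ways, giving zero loss to unused rounds.

1. Take $n=N$ and $p=T$. The losses have rank at most two without noise. The regret is $\Omega(\min\{T,\sqrt{NT}\})$.
2. Make each expert a copy of one of $n=2$ arms, and use $S$ independent instances with $p=\lfloor T/S\rfloor$. The rank is again at most two. The regret is $\Omega(\sqrt{ST})$.
3. Use $S$ independent instances with $n=N$, $p=\lfloor T/S\rfloor$ and $\Delta=\min\{\epsilon,\frac12\sqrt{N/p}\}$. Each loss is a constant vector plus noise of size at most $\epsilon$ on one coordinate. The regret is $\Omega(\min\{\epsilon T,\sqrt{SNT}\})$.

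The largest of the three bounds gives the claim. ■

Corollary 9, the $O(\sqrt{SNT\ln(NT)})$ bound of Exp3.S and the trivial bound $4T$ together match Theorem 10 up to $\Gamma^{O(1)}$.

## 5. Concluding remarks

We have determined the minimax tracking regret for noisy low rank loss under bandit feedback, up to a factor $T^{o(1)}$. An unknown kernel adds its cost to the cost of tracking, instead of multiplying it.

The result has three limits. The algorithm enumerates exponentially many hypotheses. The factor $\Gamma^{O(1)}$ arises because each stage of Proposition 3 enlarges the error threshold, and we do not know whether it can be replaced by $\mathrm{poly}(d,\ln T)$. Finally, the proof needs an oblivious environment, since (3) relies on the errors being independent of the sentinels.

## Appendix A. Necessary Lemmata

**Lemma 11** *Let $\kappa=\lfloor D\log_{3/2}(4TD)\rfloor+1$. In the proof of Proposition 3, a body of expert $j$ that is never cut at a wrong pair receives fewer than $\kappa$ cuts and always contains $u_j$.*

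**Proof** A cut replaces $Q$ by $Q'=Q\cap\{|\phi|\le3\theta\}$, where $\phi$ is affine and $|\phi(u^*)|>12D\theta$ for some $u^*\in Q$. With $\lambda=1/(2D)$, the set $(1-\lambda)Q'+\lambda u^*$ lies in $Q$ and is disjoint from $Q'$. Its volume is at least half that of $Q'$. Hence $\mathrm{vol}\,Q'\le\frac23\mathrm{vol}\,Q$.

If the pair is not wrong, then $|\phi(u_j)|\le2\theta$. Since $\theta\ge1$ and $\|V\|_1\le2TD$, the cut preserves the cube of radius $1/(2TD)$ around $u_j$. The initial volume is $(4TD)^D$ times the volume of this cube, so $\kappa$ cuts are impossible. ■

**Lemma 12** *Given finitely many compact sets $X_j\subset\mathbb R^{D+1}$ and an integer $g\ge1$, one can select at most $(D+1)g$ indices with the following property. For all $z$ and $\omega>0$, if fewer than $g$ sets contain a point $x$ with $|x\cdot z|>\omega$, then $|x\cdot z|\le(D+1)\omega$ on every unselected set.*

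**Proof** Take a spanner of the union of the unselected sets, and select one index owning each of its points. Do this $g$ times. The $g$ groups of indices are disjoint, so for one of the spanners every point satisfies $|x\cdot z|\le\omega$. Every point of a set that is never selected is a combination of that spanner's points with coefficients in $[-1,1]$. ■

**Lemma 13** *Let $W\ge\Gamma^2$ and $W^2\le K<k\le N$. At most $T$ columns are fixed in advance, each with a list of at most $k$ experts and a vector $y_c=UV_c$, where $V_c\in\mathcal G_0$. For each column, slot and expert, a reading within $\delta$ of $y_c(j)$, or the absence of a reading, is also fixed in advance. Call a column complete if no reading can be absent.*

*There is an online labeling procedure, using one full sample per column, for which the expected number of complete columns with more than $k/W$ labels wrong by over $2\delta$ is $O(WND\ln T/K)$.*

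**Proof** Let $\mathcal U_0$ be the set of $N\times D$ matrices with entries in $T^{-2}\mathbb Z\cap[-1,1]$. Let $\mathcal U_c$ contain those $U'\in\mathcal U_{c-1}$ for which some $V'\in\mathcal G_0$ makes $U'V'$ fit all readings of column $c$ within $\delta$. The true $U$ always remains. Draw $U'$ uniformly from $\mathcal U_c$, and label with a fitting $U'V'$.

Fix a complete column and put $x=K/(4W)$. Call $U'$ bad if some fitting $U'V'$ is wrong by over $2\delta$ on more than $k/W$ listed experts. A fixed $U'$ is bad with probability at most $|\mathcal G_0|e^{-K/W}\le e^{-2x}$. So the probability that a bad matrix is drawn while $|\mathcal U_c|>e^{-x}|\mathcal U_{c-1}|$ is at most $e^{-x}\le1/T$.

The inequality $|\mathcal U_c|\le e^{-x}|\mathcal U_{c-1}|$ holds for at most $\ln|\mathcal U_0|/x=O(WND\ln T/K)$ columns. ■

**Lemma 14** *Let $n\le T$ and $G\ge\max\{\delta_0,\sqrt D\}$. Suppose $V_1,\dots,V_n\in\mathcal G_0$ and experts $j_1,\dots,j_n$ satisfy $|u_{j_e}\cdot V_e|\ge\delta_0$ and $\sum_{e'<e}|u_{j_e}\cdot V_{e'}|\le11G$ for all $e$. Then $n=O(D(G/\delta_0)^2\ln T)$.*

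**Proof** Let $\Sigma_e=\mathrm{Id}+\sum_{e'<e}V_{e'}V_{e'}^\top$. Then $u_{j_e}^\top\Sigma_eu_{j_e}\le122G^2$, so Cauchy–Schwarz gives $V_e^\top\Sigma_e^{-1}V_e\ge\delta_0^2/(122G^2)$. Therefore
$$\Big(1+\frac{\delta_0^2}{122G^2}\Big)^n\le\det\Sigma_{n+1}\le(1+4T^3)^D.$$
Taking logarithms proves the claim. ■
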